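# On parametric answers and least Herbrand models of finite sets of facts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a finite set of facts over a finite alphabet and a query, we ask whether the query has an instance that is true in the least Herbrand model and leaves $m\ge1$ given variables unbound. This is decidable exactly when the alphabet has no symbol of arity above one, or when a non-constant symbol or $m$ constants are kept out of programs and queries. With a symbol of arity at least two and nothing kept out, it is undecidable already for $m=1$ and one fixed set of facts. In contrast, it is decidable whether every query true in the least Herbrand model of a finite set of facts is its logical consequence.

## 1 Introduction

A query to a definite program $P$ can be answered by an instance that is a logical consequence of $P$, or by an instance that is true in the least Herbrand model $\mathcal M_P$. These are different tasks, because for a nonground query $Q$ the equivalence

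$$\mathcal M_P\models Q\quad\text{iff}\quad P\models Q \tag{1}$$

may fail. Drabent (2016) proved (1) for languages that have a non-constant function symbol absent from $P$, or enough spare constants for each atom of $Q$. For queries with distinct predicate symbols, he also showed that this condition is the best possible in terms of the function symbols of $P$. The counterexamples in that proof are sets of facts.

For a finite set of facts, answers of the first kind are found by unification. We ask whether answers of the second kind can be found when (1) is not guaranteed. The mere existence of a true instance is no new problem, as the instance may be taken ground. The two kinds differ once some variables must stay unbound. The simplest case is:

> Given a finite set of facts $P$, is there a term $t$, possibly containing $X$, such that $\mathcal M_P\models p(X,t)$?

Over a finite alphabet, two neighbouring questions are decidable. One is whether $\mathcal M_P\models p(X,t)$ for a given $t$ (Lassez and Marriott 1987). The other is whether $\mathcal M_P\models\forall X\exists Y\,p(X,Y)$, since the first order theory of finite trees is decidable (Maher 1988; Comon and Lescanne 1989).

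We show that the displayed question is undecidable for every finite alphabet with a constant and a symbol of arity at least two (Corollary 9). If the query may vary, the set of facts can be fixed (Theorem 8). We then determine all the decidable cases in terms of the alphabet, its spare symbols and the number of unbound variables (Theorem 12). Unless all arities are at most one, decidability is lost exactly when the spare symbols no longer ensure that both kinds of answers exist together. Finally, for finite sets of facts over a finite alphabet, we show that it is decidable whether (1) holds for all queries (Theorem 13).

**Related problems.** The closest earlier results concern simultaneous rigid $E$-unification. It is undecidable (Degtyarev and Voronkov 1996), even with ground hypotheses (Plaisted 1995) and two unknowns (Veanes 1997). Caulfield et al. (2015) derive from it the undecidability of syntax-guided synthesis for uninterpreted functions. The proofs known to us describe infinite sets of terms by hypotheses like $f(a,a)=a$, which equate a term with its proper subterm. Such hypotheses are false in a Herbrand universe, so they cannot be used here. Our construction avoids them (Remark 10).

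Second order unification (Goldfarb 1981) and theories of terms with a substitution operator (Murwanashyaka 2021) are also undecidable. There one may compare $u\{X/s\}$ with $v\{X/t\}$ for different $s,t$. A ground instance of a query instead applies the same substitution to all the unknown terms.

**Preliminaries.** The alphabet $\mathcal F$ of function symbols is finite and contains a constant $a$. Its Herbrand universe is $\mathcal{HU}$. Queries are conjunctions of atoms, and free variables are read universally. A *fact* is a unit clause, possibly nonground. If $P$ is a set of facts, then $P\models A$ iff the atom $A$ is an instance of a fact of $P$, and $\mathcal M_P$ consists of the ground atoms with this property. Positions in terms and atoms are words of argument numbers. The *depth* of a position is its length.

We use the following results from Drabent (2016, Theorem 13, Lemmas 3 and 8). The second is the classical theorem on constants.

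- **(D1)** Equivalence (1) holds if $Q$ is ground, or if some non-constant symbol of $\mathcal F$ is absent from $P$.
- **(D2)** If $c_1,\dots,c_m$ are distinct constants absent from $P$ and $Q$, then $P\models Q$ iff $P\models Q\{X_1/c_1,\dots,X_m/c_m\}$.
- **(D3)** For terms $s\ne t$ and a variable $V$, at most one ground $u$ satisfies $s\{V/u\}=t\{V/u\}$.

Section 2 states the problem. Section 3 proves a combinatorial problem undecidable, and Section 4 expresses it by means of facts. Section 5 gives the characterization and the decision procedures.

## 2 Definitions

This section defines the problem and the constraints used to study it. Fix distinct variables $X_1,X_2,\dots$, and write $X$ for $X_1$.

An *$m$-solution* for $P$ and $Q$ is a substitution $\theta$ that binds none of the *parameters* $X_1,\dots,X_m$ and satisfies $\mathcal M_P\models Q\theta$. The parameters may occur in the terms of $\theta$. We may assume that $Q\theta$ contains no other variables, as these can be replaced by $a$.

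**Example 1.** Let $\mathcal F=\{0,s\}$ and $P=\{e(V,Y,Y),\ e(s(V),Y,Z)\}$. A ground atom $e(r,u,v)$ is true in $\mathcal M_P$ iff $r\ne0$ or $u=v$. The query $e(X,s(X),Y),\,e(X,Y,s(0))$ has the 1-solutions $\{Y/s(0)\}$ and $\{Y/s(X)\}$. None of its instances that leave $X$ unbound is a logical consequence of $P$.

For $P=\{p(0,0),\ p(s(V),V)\}$ we have $\mathcal M_P\models\forall X\exists Y\,p(X,Y)$, but $p(X,Y)$ has no 1-solution.

For $F_0\subseteq\mathcal F$ and $m\ge1$, let $\mathrm{SOL}(\mathcal F,F_0,m)$ be the following problem. The input is a finite set of facts $P$ and a query $Q$, both with function symbols from $F_0$. The question is whether they have an $m$-solution. The model and the solution are taken over all of $\mathcal F$. As $\mathcal M_P\models Q\theta$ is decidable, the problem is recursively enumerable (r.e.).

Now let $d\ge2$ and $D=\{1,\dots,d\}$. A *table* of order $n\ge0$ is a map $D^n\to\{0,1\}$. We use two constraints on tables of a common order $n$:

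- $\mathit{nand}(x,y,z)$ means that $z(w)=\neg(x(w)\wedge y(w))$ for all $w\in D^n$;
- $\mathit{shift}(x_1,\dots,x_d;y_1,\dots,y_d)$ means that $x_i(w)=y_j(v)$ whenever the words $iw$ and $vj$ are equal.

A *shift system* is a finite set of such constraints on unknown tables. It is *solvable* if, for some $n$, it is satisfied by tables of order $n$.

## 3 On shift systems

This section shows that solvability of shift systems is undecidable. Recognizing a computation by comparing an object with its shifted copy goes back to Plaisted's (1995) shifted pairing. A similar problem on infinite graphs is the seeded tiling problem of Bartholdi and Salo (2020).

A *queue machine* has finitely many states, among them $q_0$ and $q_{\rm err}$, and transitions $(q,i,q',j)$ with $i,j\in\{1,2\}$. Such a transition leads from a configuration $(q,iw)$ to $(q',wj)$. The machine is *safe for* $N\ge1$ if no configuration with state $q_{\rm err}$ is reachable from $(q_0,1^N)$. The first lemma is a routine simulation.

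**Lemma 2.** *The halting problem reduces to the question whether a queue machine is safe for some $N$.*

*Proof.* Halting is r.e.-complete for deterministic two-counter machines started with zero counters (Minsky 1967). Add a third counter, incremented at each step. The machine now halts iff the sum of its counters stays bounded.

The queue machine keeps four letters in its state, initially $2222$. Followed by the queue, they form a cyclic word of length $N+4$. In each step the machine appends the letter it reads to the stored ones and writes out the oldest. The stored letters are thus a window travelling around the cyclic word, and the machine may rewrite the contents of the window.

Counter values $k_1,k_2,k_3$ are represented by the cyclic word
$$2\,1^{k_1}\,2\,1^{k_2}\,2\,1^{k_3}\,2\,1^{r},\qquad r=N-k_1-k_2-k_3 .$$
The machine tells the four 2's apart by counting, modulo 4, those that leave the window. It simulates the instructions as follows, moving one letter 2 per round.

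- To test $k_i=0$, it inspects the letter after the $i$-th 2.
- To increment $k_i$, it enters $q_{\rm err}$ if $r=0$. Otherwise it moves the 2's numbered $4,\dots,i+1$, in this order, one place to the right.
- To decrement a nonzero $k_i$, it moves the 2's numbered $i+1,\dots,4$ one place to the left.

It stops when the counter machine halts. So it is safe for $N$ iff the sum of the counters never exceeds $N$. ∎

**Lemma 3.** *For each $d\ge2$, the halting problem reduces to solvability of shift systems.*

*Proof.* Tables of order $n$ satisfy $\mathit{shift}(x_1,\dots,x_d;y_1,\dots,y_d)$ iff there is a set $S\subseteq D^{n+1}$ such that $x_i(w)$ is the truth value of $iw\in S$, and $y_j(w)$ that of $wj\in S$.

Given a queue machine, introduce in this way an unknown set $S_q$ for each state $q$, and one more set $E$. Require, for all $w\in D^n$:

1. if $iw\in S_q$ then $wj\in S_{q'}$, for each transition $(q,i,q',j)$;
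2. $1w\notin S_{q_{\rm err}}$ and $2w\notin S_{q_{\rm err}}$;
3. if $1w$ and $w1$ are both in $E$ or both outside $E$, then $1w\in S_{q_0}$.

This is a Boolean condition on the values of the tables at $w$. Write it as a circuit of nand gates, with a new table for each gate. The constraints $\mathit{nand}(x,x,y)$ and $\mathit{nand}(x,y,z)$, with new $x,y$, force its output $z$ to be 1. We obtain a shift system, and claim that it has a solution of order $n$ iff the machine is safe for $n+1$.

Take a solution. Condition 3 for $w=1^n$ gives $1^{n+1}\in S_{q_0}$. By condition 1, $v\in S_q$ for each reachable configuration $(q,v)$. By condition 2, the machine is safe.

Conversely, suppose it is safe. Let $S_q$ consist of those $v$ for which $(q,v)$ is reachable. Then conditions 1 and 2 hold. Let $E$ consist of the words with an odd number of trailing 1's. For $w\neq1^n$, the word $w1$ has exactly one trailing 1 more than $1w$, so the premise of condition 3 is false. For $w=1^n$ its conclusion is true.

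The lemma now follows from Lemma 2. ∎

## 4 Least Herbrand models and shift systems

This section contains the main construction. Throughout it, $\mathcal F$ contains a symbol $f$ of arity $d\ge2$.

Let $\mathcal T$ be the set of terms with no variable other than $X$. Write $u[t]$ for $u\{X/t\}$. For a ground term $t$ and $u,v\in\mathcal T$, put
$$u\sim_t v\quad\text{iff}\quad u[t]=v[t].$$

**Lemma 4.** *For each ground $t$ there is a finite set of facts $P_t$, with a predicate symbol $e_t$, such that for $u,v\in\mathcal T$ we have $\mathcal M_{P_t}\models e_t(X,u,v)$ iff $u\sim_tv$.*

*Proof.* We use the usual complement of a term (Lassez and Marriott 1987). For $t=g(t_1,\dots,t_r)$, let $K(t)$ consist of the terms $g'(\vec Z)$ with $g'\in\mathcal F\setminus\{g\}$, and the terms $g(Z_1,\dots,Z_{i-1},s,Z_{i+1},\dots,Z_r)$ with $s\in K(t_i)$. All the displayed variables are new and distinct. By induction, the ground instances of $K(t)$ are exactly the ground terms other than $t$.

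Let $P_t$ consist of $e_t(V,Y,Y)$ and of $e_t(s,Y,Y')$ for $s\in K(t)$. A ground atom $e_t(r,u',v')$ is true iff $r\ne t$ or $u'=v'$. So the only ground instance of $e_t(X,u,v)$ that can be false is $e_t(t,u[t],v[t])$, and it is true iff $u\sim_t v$. ∎

Consider finite conjunctions of conditions $l\sim_t r$, where each $t$ is a given ground term and $l,r$ are built from $\mathcal F$, $X$ and unknowns ranging over $\mathcal T$. Call a relation on $\mathcal T$ *definable* if it is expressed by such a conjunction, with some unknowns existentially quantified.

We first define complete trees. Put $t^{(0)}=t$ and $t^{(n+1)}=f(t^{(n)},\dots,t^{(n)})$. The proof counts leaves to obtain a commutation equation, of the kind used for numerals by Goldfarb (1981).

**Lemma 5.** *The set $\{X^{(n)}\mid n\ge0\}$ is definable.*

*Proof.* We show that $z$ is in this set iff, for some $u\in\mathcal T$,
$$u\sim_a z\qquad\text{and}\qquad u^{(1)}\sim_{a^{(1)}}z .$$
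For $z=X^{(n)}$ take $u=a^{(n)}$.

Conversely, assume both conditions. Let $|s|$ be the number of leaves of $s$. The first condition gives $|u|=|z|$, and the second gives
$$d\,|u|\ \le\ \bigl|u^{(1)}[a^{(1)}]\bigr|\ =\ \bigl|z[a^{(1)}]\bigr|\ \le\ d\,|z| .$$
So both inequalities are equalities. Since $d\ge2$, this means that $u$ is ground and that every leaf of $z$ is $X$.

Hence $u=z[a]$, and the second condition says that $z^{(1)}$ and $z[X^{(1)}]$ become equal when $X$ is replaced by $a$. Neither term contains $a$, so $z^{(1)}=z[X^{(1)}]$. By induction $z^{(n)}=z[X^{(n)}]$ for all $n$, since
$$z^{(n+1)}=\bigl(z[X^{(n)}]\bigr)^{(1)}=z^{(1)}[X^{(n)}]=z[X^{(n+1)}].$$
Let $w$ be the position of a leaf of $z$, and $n$ its depth. At $w$, the term $z^{(n)}$ has the subterm $z$, and $z[X^{(n)}]$ has the subterm $X^{(n)}$. Thus $z=X^{(n)}$. ∎

An *array* of order $n$ is a term obtained from $X^{(n)}$ by placing a term, called an *entry*, at each position $w\in D^n$. Let $\mathcal A_n(S)$ be the set of arrays of order $n$ with entries in $S$. For a map $\pi$ from $S$ to terms and $u\in\mathcal A_n(S)$, let $\pi u$ be the result of applying $\pi$ to each entry.

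A finite nonempty set of ground terms is *independent* if none of its elements is a proper subterm of another.

**Lemma 6.** *Let $S$ be independent, $t\in S$, $u\in\mathcal A_n(S\cup\{X\})$ and $v\in\mathcal T$. Then $u\sim_tv$ iff $v$ results from $u$ by changing some entries $t$ to $X$ and some entries $X$ to $t$ (possibly none).*

*Proof.* We have $u[t]\in\mathcal A_n(S)$. A subterm of $u[t]$ at depth less than $n$ properly contains an element of $S$. A subterm at depth greater than $n$ is properly contained in one. So $t$ occurs in $u[t]$ only as an entry. The terms $v$ with $v[t]=u[t]$ are exactly those obtained from $u[t]$ by replacing some occurrences of $t$ by $X$. ∎

The next lemma removes the unwanted entries $X$, by reading one term as an array of two different orders. This turns the optional changes of Lemma 6 into compulsory ones.

**Lemma 7.** *Let $S_0$ be independent, and let $S,S'$ be nonempty subsets of $\widehat{S_0}=\{f(s_1,\dots,s_d)\mid s_1,\dots,s_d\in S_0\}$.*

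*(a) The relation $\{(X^{(n)},u)\mid n\ge0,\ u\in\mathcal A_n(S)\}$ is definable.*

*(b) If $S\cap S'=\emptyset$ and $\pi\colon S\to S'$, then $\{(X^{(n)},u,\pi u)\mid n\ge0,\ u\in\mathcal A_n(S)\}$ is definable.*

*Proof.* The set $\widehat{S_0}$ is independent. Indeed, if $f(s'_1,\dots,s'_d)$ were a proper subterm of $f(s_1,\dots,s_d)$, then $s'_1$ would be a proper subterm of some $s_i$.

(a) By Lemma 5 we can require that $z=X^{(n)}$ for some $n$. Then $z^{(1)}=X^{(n+1)}$. For any independent set $U=\{t_1,\dots,t_k\}$, Lemma 6 shows that $u\in\mathcal A_n(U\cup\{X\})$ iff there are $u_1,\dots,u_{k-1}$ with
$$X^{(n)}\sim_{t_1}u_1\sim_{t_2}\cdots\sim_{t_{k-1}}u_{k-1}\sim_{t_k}u .$$
Use one such chain for $S$, starting from $z$, and one for $S_0$, starting from $z^{(1)}$. An array of order $n+1$ has no $X$ at depth $n$, so
$$\mathcal A_n(S\cup\{X\})\ \cap\ \mathcal A_{n+1}(S_0\cup\{X\})\ =\ \mathcal A_n(S).$$

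(b) Let $S=\{t_1,\dots,t_k\}$. Using (a), require $u_0\in\mathcal A_n(S)$ and, for $i=1,\dots,k$,
$$u_{i-1}\sim_{t_i}v_i\sim_{\pi(t_i)}u_i,\qquad u_i\in\mathcal A_n(\{t_{i+1},\dots,t_k\}\cup S').$$
Apply Lemma 6 twice, with the set $\widehat{S_0}$. An entry $t_i$ of $u_{i-1}$ can become only $t_i$, $X$ or $\pi(t_i)$ in $u_i$. Any other entry can only stay or become $X$. But $u_i$ has no entry $t_i$ or $X$. So $u_i$ is $u_{i-1}$ with every entry $t_i$ replaced by $\pi(t_i)$.

Conversely, this $u_i$ satisfies the conditions if we take for $v_i$ the array $u_{i-1}$ with every entry $t_i$ replaced by $X$. Hence the conditions define $u_k=\pi u_0$. ∎

**Theorem 8 (A fixed set of facts).** *Let the finite alphabet $\mathcal F$ contain a constant and a symbol of arity at least two. There is a finite set of facts $P$ over $\mathcal F$ such that the set of queries having a 1-solution for $P$ is r.e.-complete.*

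*Proof.* Choose distinct ground terms $b_0$, $b_1$ and $c_\gamma$, for $\gamma\in\{0,1\}^d$, all with the same number of symbols. This is possible, as at least $2^{k-1}$ terms over $f,a$ have exactly $dk+1$ symbols. Put
$$\overline0=b_0^{(1)},\qquad\overline1=b_1^{(1)},\qquad B=\{\overline0,\overline1\},\qquad C=\{c_\gamma^{(1)}\mid\gamma\in\{0,1\}^d\}.$$
Define maps $\pi_1,\dots,\pi_d,\nu,\varepsilon$ on $C$ by
$$\pi_j(c_\gamma^{(1)})=\overline{\gamma_j},\qquad \nu(c_\gamma^{(1)})=\overline{\neg(\gamma_1\wedge\gamma_2)},\qquad \varepsilon(c_\gamma^{(1)})=f(\overline{\gamma_1},\dots,\overline{\gamma_d}).$$

Lemma 7(b) applies to each of them. For $\pi_j$ and $\nu$, let $S_0$ consist of $b_0,b_1$ and all the $c_\gamma$. For $\varepsilon$, let it consist of $\overline0,\overline1$ and all the $c_\gamma$. The latter set is independent because the only subterm of $\overline\beta$ having the size of $c_\gamma$ is $b_\beta$.

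We represent a table $x$ of order $n$ by the array with entries $\overline{x(w)}$. Given a shift system, introduce one unknown required to be $X^{(n)}$ for some $n$. For each unknown table $x$, introduce an unknown $Y_x$ required to lie in $\mathcal A_n(B)$. Translate the constraints as follows, each with its own new unknown $u\in\mathcal A_n(C)$.

- The constraint $\mathit{nand}(x,y,z)$ becomes $\pi_1u=Y_x$, $\pi_2u=Y_y$ and $\nu u=Y_z$.
- The constraint $\mathit{shift}(x_1,\dots,x_d;y_1,\dots,y_d)$ becomes $\pi_ju=Y_{y_j}$ for all $j\in D$, and $\varepsilon u=f(Y_{x_1},\dots,Y_{x_d})$.

The first translation is correct entry by entry. In the second, the equations for the $\pi_j$ are satisfied by exactly one $u$. Both sides of the last equation then lie in $\mathcal A_{n+1}(B)$. The left side has $\overline{y_j(v)}$ at position $vj$, and the right side has $\overline{x_i(w)}$ at position $iw$. So they are equal iff the shift constraint holds.

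By Lemmas 5 and 7, all these requirements can be written as a conjunction of conditions $l\sim_tr$. It is satisfiable in $\mathcal T$ iff the shift system is solvable. Only finitely many definitions are used, so the subscripts $t$ come from a finite set that does not depend on the system.

Let $P$ be the union of the corresponding programs $P_t$. Let $Q$ be the conjunction of the atoms $e_t(X,l,r)$, with the unknowns as variables. By Lemma 4, $Q$ has a 1-solution iff the shift system is solvable. Lemma 3 completes the proof. ∎

In particular, (1) cannot be restored for this $P$ by passing to another finite set of facts with the same least Herbrand model. Unification would then decide the existence of 1-solutions.

We can also fix the query instead of the program.

**Corollary 9.** *For $\mathcal F$ as in Theorem 8, it is r.e.-complete whether, for a given finite set of facts $P$, some term $t$ satisfies $\mathcal M_P\models p(X,t)$.*

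*Proof.* Take $P$ from Theorem 8 and a query $Q$. Let $r$ be a term built from $f$ and pairwise distinct variables other than $X$, including all such variables of $Q$. For each way of unifying the atoms of $Q$ simultaneously with fresh variants of facts of $P$, take a most general unifier $\gamma$ and form the fact $p(X,r)\gamma$. Let $P_Q$ be the finite set of these facts. Then $\mathcal M_{P_Q}$ consists of the ground atoms $p(X,r)\sigma$ with $\mathcal M_P\models Q\sigma$.

If $\theta$ is a 1-solution for $P$ and $Q$, then $\mathcal M_{P_Q}\models p(X,r\theta)$.

Conversely, let $\mathcal M_{P_Q}\models p(X,t)$, where we may assume $t\in\mathcal T$. Then $t[a]$ is an instance of $r$. As $r$ has no constants and no repeated variables, $t=r\theta$ for some $\theta$ not binding $X$. For each ground $s$, the atom $p(X,r)\theta\{X/s\}$ is in $\mathcal M_{P_Q}$. Since $p(X,r)$ contains all the variables of $Q$, it follows that $\mathcal M_P\models Q\theta\{X/s\}$. So $\theta$ is a 1-solution. ∎

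**Remark 10.** Read $X$ as a new constant $c$. Then $l\sim_tr$ is the rigid equation $c=t\vdash l=r$. So simultaneous rigid $E$-unification is undecidable even when each rigid equation has a single hypothesis $c=t$, where $c$ is always the same and $t$ comes from a fixed finite set of ground terms not containing $c$.

## 5 Characterization of the decidable cases

This section determines when $\mathrm{SOL}(\mathcal F,F_0,m)$ is decidable, and then treats equivalence (1) itself. Both proofs use the observation that deep variables cannot cause a failure of (1). Arguments of this kind are standard in disunification.

**Lemma 11.** *Let $P$ be a set of facts whose positions have depth at most $h$. Let $A$ be an atom whose variables occur only at depth greater than $h$, and let $\mathcal{HU}$ be infinite. Then $\mathcal M_P\models A$ iff $P\models A$.*

*Proof.* As in Drabent (2016, Lemma 9), instantiate the variables of $A$ one at a time. By (D3), at each step only finitely many ground terms make two distinct subterms equal. So there is a ground instance $A\sigma$ such that $\sigma$ is injective on the subterms of $A$.

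If $\mathcal M_P\models A$, then $A\sigma$ is an instance of a fact $H$. Being an instance of $H$ means having prescribed symbols at certain positions of depth at most $h$, and equal subterms at certain pairs of such positions. The atoms $A$ and $A\sigma$ agree in both respects, so $A$ is an instance of $H$. The converse is clear. ∎

**Theorem 12 (Characterizing decidability).** *Let $\mathcal F$ be a finite alphabet with a constant, $F_0\subseteq\mathcal F$ and $m\ge1$. The problem $\mathrm{SOL}(\mathcal F,F_0,m)$ is decidable if*

*(a) $\mathcal F\setminus F_0$ contains a non-constant symbol, or*

*(b) $\mathcal F\setminus F_0$ contains at least $m$ constants, or*

*(c) each symbol of $\mathcal F$ has arity at most one.*

*Otherwise it is r.e.-complete.*

*Proof.* *Cases (a) and (b).* Let $\rho=\{X_1/c_1,\dots,X_m/c_m\}$, where the $c_i$ are distinct constants outside $F_0$. In case (b) take them from $\mathcal F$, and in case (a) take new ones. We claim that an $m$-solution exists iff some instance of $Q\rho$ is a logical consequence of $P$. The latter is decided by unification.

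Let $\theta$ be an $m$-solution with only parameters in $Q\theta$. Then $Q\theta\rho$ is a ground instance of $Q\rho$. It follows from $P$ by (D1), applied to $Q\theta$ in case (a) and to $Q\theta\rho$ in case (b).

Conversely, suppose unification yields $\gamma$ with $P\models Q\rho\gamma$. Its function symbols lie in $F_0\cup\{c_1,\dots,c_m\}$, and we may assume that it involves no parameter. Obtain $\theta$ from $\gamma$ by replacing each $c_i$ by $X_i$. Then $Q\theta\rho=Q\rho\gamma$, so $P\models Q\theta$ by (D2). Hence $\theta$ is an $m$-solution.

*Case (c).* If $\mathcal F$ has only constants, there are finitely many candidates to check. Otherwise $\mathcal{HU}$ is infinite. Each term is a word of unary symbols followed by its *end*, which is a constant or a variable.

Let $h$ bound the depth of the positions in $P$. Let $\Delta$ be the finite set of substitutions that map each parameter $X_i$ either to a ground term with at most $h$ unary symbols, or to a term with $h+1$ unary symbols and end $X_i$. If $Q\theta$ contains only parameters, each of its ground instances is an instance of some $Q\theta\delta$ with $\delta\in\Delta$. By Lemma 11, $\theta$ is thus an $m$-solution iff, for each atom $A$ of $Q$ and each $\delta\in\Delta$, we have $A\theta\delta=H\sigma$ for some fact $H$ and some $\sigma$.

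Guess the ends of the terms of $\theta$. For each pair $A,\delta$, guess $H$ and the ends of the terms of $\sigma$. All these ends are constants or parameters, so there are finitely many choices. Treat the words of unary symbols in all these terms as unknowns. The equalities $A\theta\delta=H\sigma$ then amount to equalities of known predicate symbols and ends, together with a finite system of word equations. Solvability of such systems is decidable (Makanin 1977).

*The remaining case.* Now $\mathcal F$ has a symbol of arity at least two, and $\mathcal F\setminus F_0$ consists of constants $c_1,\dots,c_k$ with $k<m$. We reduce from Corollary 9, using the spare parameters to name the spare constants.

Let $P$ be a finite set of facts for $p$ over $\mathcal F$, renamed to contain no parameter. Write $V_1,\dots,V_k$ for $X_2,\dots,X_{k+1}$. Let $s^*$ be the term $s$ with each $c_i$ replaced by $V_i$. Put $Q'=q(X,Y,V_1,\dots,V_k)$, and let $P'$ consist of the facts

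1. $q(s^*,t^*,V_1,\dots,V_k)$, for $p(s,t)\in P$;
2. $Q'\{V_i/V_j\}$, for $i\ne j$;
3. $Q'\{V_i/g(\vec Z)\}$, for $i\le k$ and $g\in F_0$, with new distinct variables $\vec Z$.

The last two groups adapt the counterexample of Drabent (2016, Proposition 15). Both $P'$ and $Q'$ use only symbols of $F_0$.

Consider a ground atom $q(s,t,r_1,\dots,r_k)$. If $r_1,\dots,r_k$ is not a permutation of $c_1,\dots,c_k$, the atom is true by group 2 or 3. Otherwise $r_i=\tau c_i$ for a permutation $\tau$ of these constants, which we extend to terms. Only group 1 can then apply, and the atom is true iff $p(\tau^{-1}s,\tau^{-1}t)\in\mathcal M_P$.

Suppose $\mathcal M_P\models p(X,u)$ with $u\in\mathcal T$. The ground instances of $Q'\{Y/u^*\}$ of the second kind are the atoms $q(s,(\tau u)[s],\tau c_1,\dots,\tau c_k)$. They are true because $p(\tau^{-1}s,u[\tau^{-1}s])\in\mathcal M_P$. So $\{Y/u^*\}$ is an $m$-solution for $P'$ and $Q'$.

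Conversely, let $\{Y/u'\}$ be an $m$-solution. Substituting $c_i$ for each $V_i$ gives $\mathcal M_P\models p(X,u'\{V_1/c_1,\dots,V_k/c_k\})$. ∎

Theorem 8 shows that a single query may raise an undecidable question about $\mathcal M_P$. Nevertheless, one can decide whether (1) fails for any query at all. The reason is that a failure can be traced to one case split on one variable, much as in the consensus method for prime implicants (Quine 1955).

We need a theorem of Kuncak and Rinard (2003, Section 6). Let $\mathcal C$ be a relational structure and $\Sigma$ a finite set of non-constant function symbols. The *$\Sigma$-term-power* of $\mathcal C$ consists of the $\Sigma$-terms with leaves from $\mathcal C$, with the symbols of $\Sigma$ as constructors. A relation of $\mathcal C$ holds for such terms iff they have the same shape and it holds for all tuples of corresponding leaves. If the first order theory of $\mathcal C$ is decidable, so is that of its $\Sigma$-term-power.

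**Theorem 13.** *Let $\mathcal F$ be a finite alphabet with a constant. It is decidable, given a finite set of facts $P$, whether (1) holds for every query $Q$.*

*Proof.* It suffices to consider atoms whose predicate symbols occur in $P$. If $\mathcal{HU}$ is finite, there are finitely many of them up to renaming, and each can be checked. So let $\mathcal{HU}$ be infinite.

For $g\in\mathcal F$ of arity $r$, let $\delta_g=\{X/g(Z_1,\dots,Z_r)\}$, where the $Z_i$ are distinct and do not occur in the atom considered. Call an atom $A$ *critical* if $P\not\models A$, but $P\models A\delta_g$ for every $g\in\mathcal F$. A critical atom is true in $\mathcal M_P$, so it violates (1).

Conversely, suppose (1) fails, and let $h$ bound the depth of the positions in $P$. Among the atoms violating (1), choose $A$ with the most occurrences of function symbols at depth at most $h$. Such an atom exists because that number is bounded. By Lemma 11, $A$ has a variable at depth at most $h$, and after renaming it is $X$. Each $A\delta_g$ is true in $\mathcal M_P$ and has more such occurrences than $A$. So $P\models A\delta_g$, and $A$ is critical.

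It remains to decide whether a critical atom exists. Let $\mathcal C$ consist of all variables and the constants of $\mathcal F$. Give it unary relations singling out $X$ and each constant. For each constant $c$, give it also the graph of the map that sends $X$ to $c$ and fixes everything else. The theory of $\mathcal C$ is decidable, as $\mathcal C$ is definable in an infinite set with finitely many named elements. Let $\Sigma$ consist of the non-constant symbols of $\mathcal F$. The elements of the $\Sigma$-term-power are then all the terms.

We show that being critical is a first order property of the arguments of $A$. Being an instance of a given fact is a finite conjunction of tests for a symbol at a fixed position and for equality of the subterms at two fixed positions. So $P\models A$ is expressible. So is $P\models A\delta_c$ for a constant $c$, since the relation $t=s\delta_c$ is available.

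For a non-constant $g$, the subterm of $A\delta_g$ at a position $w$ is

- $s\delta_g$, if $A$ has $s$ at $w$;
- $Z_i$, if $w=vi$ with $i\le r$ and $A$ has $X$ at $v$;
- undefined otherwise.

The main symbol of $s\delta_g$ is $g$ if $s=X$, and that of $s$ otherwise. No term $s\delta_g$ equals a $Z_i$. Finally, $s\delta_g=s'\delta_g$ iff $s=s'$, because replacing $g(Z_1,\dots,Z_r)$ by $X$ recovers $s$. Thus every test on $A\delta_g$ is a Boolean combination of tests on $A$, and $P\models A\delta_g$ is expressible.

The existence of a critical atom is therefore stated by a computable sentence about the term-power, whose theory is decidable. ∎

## 6 Conclusion

Spare function symbols are known to make the least Herbrand model agree with logical consequence. For finite sets of facts over a finite alphabet with a symbol of arity at least two, they also mark the exact limit of decidability. The existence of a true instance leaving $m$ given variables unbound is decidable with one spare non-constant symbol or $m$ spare constants. With less it is as hard as the halting problem, although the programs have no rules. Whether such a program satisfies (1) for all queries can still be decided.
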